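# An elementary proof of the convergence rate of approximation schemes for Hamilton-Jacobi-Bellman equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the error bounds of Barles and Jakobsen for monotone, consistent approximations of stationary, possibly degenerate Hamilton-Jacobi-Bellman equations. The hypotheses and exponents are theirs. In particular, the solution is Hölder continuous, and the lower bound requires their assumptions on the convexity and the perturbations of the scheme. For the upper bound, we replace the solution of Krylov's shaken equation by an explicit function, the mollified sup-convolution of the solution. The proof uses the definition of viscosity solution and calculus. It needs no continuous dependence estimate, no maximum principle for semicontinuous functions, and no theorem on almost everywhere differentiability.

**Mathematics Subject Classification.** 65N06, 65N15, 41A25, 49L25.

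**Keywords and phrases.** Hamilton-Jacobi-Bellman equation, viscosity solution, monotone scheme, convergence rate, sup-convolution.

## 1. Introduction

The value function of a stochastic control problem solves a Hamilton-Jacobi-Bellman equation in the viscosity sense; see Lions [17], Fleming and Soner [9] and the User's guide [7]. When the diffusion degenerates, this function is usually no better than Hölder or Lipschitz continuous, which makes the error of a numerical method hard to estimate.

Convergence of monotone schemes was proved in great generality by Barles and Souganidis [4]. Rates for first-order equations go back to Crandall and Lions [8], and those for degenerate second-order equations to Krylov [14, 15]. Barles and Jakobsen [1] turned Krylov's method into an analytic theorem for an abstract class of schemes. We reprove that theorem, [1, Th. 2.5].

The equation is

$$F(x,u,Du,D^2u)=0\quad\text{in }\mathbb R^N,\tag{1}$$

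where

$$F(x,t,p,X)=\sup_{\vartheta\in\Theta}\Big\{-\tfrac12\operatorname{tr}[a^\vartheta(x)X]-b^\vartheta(x)\cdot p+c^\vartheta(x)t-f^\vartheta(x)\Big\}.$$

The scheme is

$$S(h,x,u_h(x),[u_h]^h_x)=0\quad\text{in }\mathbb R^N.\tag{2}$$

Here $h>0$ is the discretization parameter, and $[u_h]^h_x$ stands for the values of $u_h$ that the scheme uses at $x$.

An upper bound on $u-u_h$ follows once one has a smooth subsolution of (1) close to $u$, with controlled derivatives. Krylov's method obtains it by mollifying the solution of the shaken equation

$$\max_{|e|\le\varepsilon}F(x+e,u^\varepsilon,Du^\varepsilon,D^2u^\varepsilon)=0.\tag{3}$$

Most of the work in [1] goes into this construction. One must solve (3), bound $u^\varepsilon$ in a Hölder norm uniformly in $\varepsilon$, and prove a continuous dependence estimate to control $u^\varepsilon-u$. One must also show that convex combinations of viscosity subsolutions are subsolutions, and pass to the limit in Riemann sums. The last two estimates on viscosity solutions (continuous dependence and convex combinations) each use the maximum principle for semicontinuous functions [7, Th. 3.2]. The later papers [2, 3] keep this construction for the upper bound, and shaking is still in use; see for example [18].

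Our observation is that (3) need not be solved. For $u\in C^{0,\mu}$, put

$$v(x)=\max_y\Big\{u(y)-\frac{|x-y|^2}{2\eta}\Big\},\qquad \eta=\varepsilon^{2-\mu}.\tag{4}$$

A second-order Taylor expansion shows that, on any ball of radius $\varepsilon$, the function $v$ is a subsolution of the equation with coefficients *frozen at the centre*, up to an error $C\varepsilon^2/\eta=C\varepsilon^\mu$. A linear inequality with constant coefficients survives mollification. Hence the mollification of $v$ at scale $\varepsilon$ can serve as the smooth subsolution.

The tools are classical. Sup-convolutions come from Lasry and Lions [16] and Jensen, Lions and Souganidis [13]. Our matrix inequality is the elementary case, with one function smooth, of the computation in Ishii and Lions [12]. The closest earlier argument we know is Ishii's proof [11], by sup-convolution, that viscosity subsolutions of linear equations are distributional subsolutions. Lemma 2.6 below is a constant-coefficient case of that result, which we prove directly. Smooth approximations for degenerate viscous equations with general diffusion matrices appear in Gomes, Mitake and Tran [10] and in Chen and Zhu [6], who combine Lasry-Lions regularization with mollification. Caffarelli and Souganidis [5] use sup-convolutions to obtain rates for uniformly elliptic equations. What we add is the freezing of the coefficients at the common scale of the two convolutions, which gives the exponent of [1] directly.

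For the lower bound, the theorem *assumes* what is needed about the shaken scheme, and the argument of [1] is already short. We follow it, except that the comparison principle for (1) gives way to a comparison with a smooth function.

Section 2 states and proves the theorem. The two lemmas behind the upper bound are proved in the appendix.

## 2. The main result

We write $|\cdot|$ for the Euclidean norm of vectors and matrices, $|v|_0$ for the supremum norm, and $[v]_\mu$ for the Hölder seminorm of order $\mu\in(0,1]$. The norms

$$|v|_\mu=|v|_0+[v]_\mu,\qquad |v|_{n,\mu}=\sum_{i=0}^n|D^iv|_0+[D^nv]_\mu$$

define the spaces $C^{0,\mu}$ and $C^{n,\mu}$ on $\mathbb R^N$. The space $C_b$ consists of the bounded continuous functions, and $C_b^\infty$ of the smooth functions that are bounded together with all their derivatives. Constants $C$ never depend on $h$, $\varepsilon$, $\vartheta$ or points of $\mathbb R^N$. We abbreviate

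$$F[\phi](x)=F(x,\phi(x),D\phi(x),D^2\phi(x)),\qquad S[\phi](x)=S(h,x,\phi(x),[\phi]^h_x).$$

The hypotheses on the equation are those of [1].

**(A1)** $a^\vartheta=\sigma^\vartheta\sigma^{\vartheta T}$ with $N\times P$ matrices $\sigma^\vartheta$. For some $M>0$ and $\delta\in(0,1]$, and all $\vartheta$,
$$|\sigma^\vartheta|_1,\ |b^\vartheta|_1,\ |c^\vartheta|_\delta,\ |f^\vartheta|_\delta\le M.$$

**(A2)** $c^\vartheta\ge\lambda>0$ for all $\vartheta$.

As in [1], the theorem concerns a viscosity solution $u\in C^{0,\bar\delta}$. The exponent used there comes from the classical theory (Lions [17]; see [1, Th. 2.2]). With

$$\lambda_0=\sup_{\vartheta,\ x\ne y}\frac{\frac12|\sigma^\vartheta(x)-\sigma^\vartheta(y)|^2+(b^\vartheta(x)-b^\vartheta(y))\cdot(x-y)}{|x-y|^2},$$

it is $\delta$ if $\lambda>\delta\lambda_0$, it is $\lambda/\lambda_0$ if $\lambda<\delta\lambda_0$, and it is any number in $(0,\delta)$ if $\lambda=\delta\lambda_0$. Our proof does not use these values and works for any $\bar\delta\in(0,\delta]$ with $u\in C^{0,\bar\delta}$.

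Fix a smooth $\rho\ge0$ of integral one, supported in the closed unit ball, and let $\rho_\varepsilon=\varepsilon^{-N}\rho(\cdot/\varepsilon)$. The hypotheses on the scheme are also those of [1].

**(C1)** (Monotonicity) There is $\bar\lambda>0$ such that, for all $h,x,t$, all $m\ge0$ and all bounded $\phi\le\psi$,
$$S(h,x,t+m,[\phi+m]^h_x)\ge S(h,x,t,[\psi]^h_x)+\bar\lambda m.$$

**(C2)** (Regularity) For $\phi\in C_b$ we have $S[\phi]\in C_b$, and $t\mapsto S(h,x,t,[\phi]^h_x)$ is uniformly continuous on bounded sets, uniformly in $x$.

**(C3)** (Convexity) For $\mu\in(0,1]$ and $\phi\in C^{0,\mu}$,
$$\int S[\phi(\cdot-e)](x)\,\rho_\varepsilon(e)\,de\ge S[\phi*\rho_\varepsilon](x)-K\varepsilon^\mu .$$

**(C4)** (Consistency) There are an integer $n\ge1$, $\delta_0\in(0,1]$ and $k>0$ such that, for $\phi\in C^{n,\delta_0}$,
$$|F[\phi]-S[\phi]|\le\bar K|\phi|_{n,\delta_0}h^k .$$

**(C5)** (Translations) For small $h$, $\phi\in C_b$, $|e|\le1$ and all $y,t$,
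$$S(h,y,t,[\phi]^h_{y-e})=S(h,y,t,[\phi(\cdot-e)]^h_y).$$

Here $\bar K$ is independent of $\phi$, and $K$ depends on $\phi$ only through a bound on $|\phi|_\mu$. This uniformity is implicit in [1], where both conditions are applied to functions that vary with the small parameters.

Throughout, we take $0<h\le1$ and

$$\varepsilon=h^{k/(n+\delta_0)}\le1.$$

Let $\phi\in C^{0,\mu}$. The derivatives of $\rho$ have integral zero, so $|D^j(\phi*\rho_\varepsilon)|_0\le C_j[\phi]_\mu\varepsilon^{\mu-j}$ for $j\ge1$. Interpolating between $j=n$ and $j=n+1$ gives $|\phi*\rho_\varepsilon|_{n,\delta_0}\le C|\phi|_\mu\varepsilon^{\mu-n-\delta_0}$. With our choice of $\varepsilon$, therefore,

$$|\phi*\rho_\varepsilon-\phi|_0+h^k|\phi*\rho_\varepsilon|_{n,\delta_0}\le C|\phi|_\mu\,\varepsilon^\mu.\tag{5}$$

To have suprema attained, we use a standard perturbation. Fix a compactly supported smooth function $\chi_0\ge0$ with $\chi_0(0)=1$.

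**Lemma 2.1.** *For $V\in C_b$ and $\gamma>0$, there is a translate $\chi$ of $\gamma\chi_0$ such that $V+\chi$ attains its supremum.*

*Proof.* Centre $\chi$ at a point where $V>\sup V-\gamma$. Then $V+\chi>\sup V$ at that point, while $V+\chi\le\sup V$ outside a compact set. □

The next lemma is the only comparison result we need for (1) and (2).

**Lemma 2.2.** *Assume (A1) and (A2). Let $w\in C_b^\infty$ satisfy $F[w]\le r$ for a constant $r\ge0$.*

*(a) If $u\in C_b$ is a viscosity solution of (1), then $w-u\le r/\lambda$.*

*(b) If (C1) and (C4) hold and $u_h\in C_b$ solves (2), then $w-u_h\le(r+\bar K|w|_{n,\delta_0}h^k)/\bar\lambda$.*

*Proof.* Let $U$ be $u$ or $u_h$. We may suppose $\sup(w-U)>0$. By Lemma 2.1 there is $\phi=w+\chi$ such that $\phi-U$ attains its maximum $m\ge\sup(w-U)$ at some point $x$. Thus $\phi-m\le U$, with equality at $x$. By (A1), $F[\phi]\le r+O(\gamma)$.

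In case (a), the supersolution property and (A2) give
$$0\le F[\phi-m](x)\le F[\phi](x)-\lambda m.$$
In case (b), condition (C1) for the pair $\phi-m\le u_h$, followed by (C4), gives
$$\bar\lambda m=S[u_h](x)+\bar\lambda m\le S[\phi](x)\le F[\phi](x)+\bar K|\phi|_{n,\delta_0}h^k.$$
In both cases, let $\gamma\to0$. □

The last hypothesis is Assumption 2.4 of [1].

**Assumption 2.3.** *For small $h$ and all $0\le\varepsilon\le1$, the equation*

$$\max_{|e|\le\varepsilon}S(h,x+e,u_h^\varepsilon(x),[u_h^\varepsilon]^h_x)=0\quad\text{in }\mathbb R^N\tag{6}$$

*has a solution $u_h^\varepsilon\in C_b$. For some $\tilde\delta\in(0,\bar\delta]$ independent of $h$ and $\varepsilon$,*
$$|u_h^\varepsilon|_{\tilde\delta}\le C,\qquad |u_h^\varepsilon-u_h^0|_0\le C\varepsilon^{\tilde\delta}.$$

For $\varepsilon=0$, equation (6) is the scheme (2), and $u_h^0$ is its solution.

**Theorem 2.4** (Barles and Jakobsen [1, Th. 2.5]). *Assume (A1), (A2), (C1) and (C4). Let $u\in C^{0,\bar\delta}$, with $0<\bar\delta\le\delta$, be a viscosity solution of (1).*

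*(i) If $0<h\le1$ and $u_h\in C_b$ solves (2), then*
$$u-u_h\le Ch^{\beta_1},\qquad\beta_1=\frac{\bar\delta k}{n+\delta_0}.$$

*(ii) If (C2), (C3), (C5) and Assumption 2.3 also hold, and $u_h=u_h^0$, then for small $h$*
$$u-u_h\ge-Ch^{\beta_2},\qquad\beta_2=\frac{\tilde\delta k}{n+\delta_0}.$$

The minus sign in (ii) is missing from the printed statement in [1]. The inequality above is the one proved there.

### Proof of bound (i) in Theorem 2.4

Write $\mu=\bar\delta$. Define $\eta$ and $v$ by (4), and set $w=v*\rho_\varepsilon$.

**1.** Since $v(x)=\sup_e\{u(x+e)-|e|^2/(2\eta)\}$, we have $u\le v\le\sup u$ and $[v]_\mu\le[u]_\mu$. If $y$ is a maximizer in (4), then
$$\frac{|x-y|^2}{2\eta}\le u(y)-u(x)\le[u]_\mu|x-y|^\mu .$$
Because $\eta=\varepsilon^{2-\mu}$, it follows that

$$|x-y|\le C\varepsilon,\qquad 0\le v-u\le C\varepsilon^\mu.\tag{7}$$

Together with (5), this gives

$$|w-u|_0+h^k|w|_{n,\delta_0}\le C\varepsilon^\mu.\tag{8}$$

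**2.** Fix $\vartheta\in\Theta$ and $z\in\mathbb R^N$, and drop the superscript $\vartheta$. Set
$$L\psi=-\tfrac12\operatorname{tr}[a(z)D^2\psi]-b(z)\cdot D\psi,\qquad q=f-cu,\qquad d(x)=\min\{1,\varepsilon+|x-z|\}.$$
The operator $L$ has constant coefficients, and $|q|_\mu\le C$ because $\mu\le\delta$. The following two lemmas are proved in the appendix.

**Lemma 2.5** (Freezing). *There is a constant $C_1$, independent of $\varepsilon$, $\vartheta$ and $z$, such that*
$$L\psi(x)\le g(x):=q(z)+C_1\,d(x)^2/\eta$$
*whenever $\psi\in C^2$ and $v-\psi$ attains its maximum at $x$.*

**Lemma 2.6** (Averaging). *Let $L=-\frac12\operatorname{tr}[\sigma\sigma^TD^2]-b\cdot D$ with constant $\sigma$ and $b$, and let $v,g$ be any bounded, uniformly continuous functions. Suppose that $L\psi(x)\le g(x)$ whenever $\psi\in C_b^\infty$ and $v-\psi$ attains its maximum at $x$. Then $L(v*\rho_\varepsilon)\le g*\rho_\varepsilon$.*

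**3.** The function $g$ of Lemma 2.5 is bounded and Lipschitz, and $d\le2\varepsilon$ on the ball of radius $\varepsilon$ about $z$. The two lemmas therefore give
$$Lw(z)\le(g*\rho_\varepsilon)(z)\le f(z)-c(z)u(z)+4C_1\varepsilon^\mu.$$
By (8), we may replace $u(z)$ by $w(z)$ at a cost of $C\varepsilon^\mu$. Since $\vartheta$ and $z$ are arbitrary,
$$F[w]\le C\varepsilon^\mu\quad\text{in }\mathbb R^N.$$

**4.** Lemma 2.2(b) and (8) now yield
$$u-u_h=(u-w)+(w-u_h)\le C\varepsilon^\mu=Ch^{\beta_1}.\qquad\square$$

### Proof of bound (ii) in Theorem 2.4

This time let $w=u_h^\varepsilon*\rho_\varepsilon$.

**1.** By Assumption 2.3 and (5),

$$|w-u_h|_0+h^k|w|_{n,\delta_0}\le C\varepsilon^{\tilde\delta}.\tag{9}$$

**2.** Take $x=y-e$ in (6) and use (C5). This shows that $S[u_h^\varepsilon(\cdot-e)](y)\le0$ for all $y$ and all $|e|\le\varepsilon$. Hence $S[w]\le K\varepsilon^{\tilde\delta}$ by (C3), and then $F[w]\le C\varepsilon^{\tilde\delta}$ by (C4) and (9).

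**3.** Lemma 2.2(a) and (9) now yield
$$u_h-u=(u_h-w)+(w-u)\le C\varepsilon^{\tilde\delta}=Ch^{\beta_2}.\qquad\square$$

**Remark 2.7.** Assumption 2.3 remains a hypothesis of bound (ii), as in [1], and must be checked for each scheme. Sections 3 and 4 of [1] do this for control schemes and for certain finite difference schemes. We do not revisit those verifications.

## A. Proofs of the lemmas used for bound (i)

*Proof of Lemma 2.5.* Let $y$ be a maximizer in (4) at $x$. Put $p=D\psi(x)$, $X=D^2\psi(x)$ and
$$G(\xi,\zeta)=\psi(x+\xi)+\frac{|x+\xi-y-\zeta|^2}{2\eta}.$$
For all $\xi,\zeta\in\mathbb R^N$, the definition of $v$ gives

$$u(y+\zeta)-G(\xi,\zeta)\le(v-\psi)(x+\xi)\le(v-\psi)(x)=u(y)-G(0,0).\tag{10}$$

Taking $\zeta=0$ shows that $G(\cdot,0)$ is minimal at $0$. Therefore
$$p=(y-x)/\eta,\qquad I+\eta X\ge0.$$
We may assume that $I+\eta X$ is positive definite: otherwise, prove the lemma for $\psi+\gamma|\cdot-x|^2$ and let $\gamma\to0$.

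By Taylor's formula and the value of $p$,
$$G(\xi,\zeta)=G(0,0)+p\cdot\zeta+\tfrac12Q(\xi,\zeta)+o(|\xi|^2),\qquad Q(\xi,\zeta)=X\xi\cdot\xi+\frac{|\xi-\zeta|^2}{\eta}.$$
The quadratic function $Q(\cdot,\zeta)$ is minimal at $\xi=T\zeta$, where $T=(I+\eta X)^{-1}$. Let $Y$ be the symmetric matrix with $Y\zeta\cdot\zeta=Q(T\zeta,\zeta)$.

By (10), the $C^2$ function $\zeta\mapsto G(T\zeta,\zeta)$ is a test function from above for $u(y+\cdot)$ at $\zeta=0$. Its gradient there is $p$ and its Hessian is $Y$. Since $u$ is a subsolution of (1),

$$-\tfrac12\operatorname{tr}[a(y)Y]-b(y)\cdot p\le q(y).\tag{11}$$

By minimality, $Y\zeta\cdot\zeta\le Q(\xi,\zeta)$ for all $\xi,\zeta$. Let $\zeta$ and $\xi$ be corresponding columns of $\sigma(y)$ and $\sigma(z)$, and sum over the columns:
$$\operatorname{tr}[a(y)Y]\le\operatorname{tr}[a(z)X]+\frac{|\sigma(y)-\sigma(z)|^2}{\eta}.$$
Combining this with (11), we obtain

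$$L\psi(x)\le q(y)+\frac{|\sigma(y)-\sigma(z)|^2}{2\eta}+\frac{|b(y)-b(z)|\,|x-y|}{\eta}.\tag{12}$$

Write $d=d(x)$, so that $d\ge\varepsilon$. By (7), $|x-y|\le Cd$ and $\min\{1,|y-z|\}\le Cd$. Since $\sigma$ and $b$ are bounded and Lipschitz, the last two terms of (12) are at most $Cd^2/\eta$. Finally, $|q|_\mu\le C$ and $\eta=\varepsilon^{2-\mu}\le d^{2-\mu}$ give
$$q(y)-q(z)\le Cd^\mu\le Cd^2/\eta.\qquad\square$$

*Proof of Lemma 2.6.* Let $\nu$ be the standard Gaussian measure on $\mathbb R^P$. For $\tau>0$ and $\phi\in C_b$, define
$$H_t\phi(x)=\int\phi(x+tb+\sqrt t\,\sigma\xi)\,d\nu(\xi),\qquad R\phi=\int_0^\infty e^{-s}H_{\tau s}\phi\,ds.$$
The operator $R$ is convolution with a probability measure. It therefore preserves order, does not increase $|\cdot|_0$, maps $C_b^\infty$ into itself, and commutes with derivatives and with mollification. Also $R\phi\to\phi$ pointwise as $\tau\to0$.

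For $\phi\in C_b^\infty$, integration by parts in $\xi$ gives $\partial_tH_t\phi=-LH_t\phi$. Integration by parts in $s$ then gives

$$R\phi+\tau LR\phi=\phi.\tag{13}$$

Let $\phi\in C_b^\infty$ satisfy $\phi\ge v+\tau g$. By Lemma 2.1, some $v-R\phi+\chi$ attains its maximum at a point $x$. The hypothesis with $\psi=R\phi-\chi$, together with (13), gives at this point
$$\tau g\ge\phi-R\phi-\tau L\chi\ge v+\tau g-R\phi-\tau L\chi.$$
Hence
$$\sup(v-R\phi)\le(v-R\phi+\chi)(x)\le(\chi+\tau L\chi)(x)=O(\gamma).$$
Letting $\gamma\to0$, we find $v\le R\phi$. Since $v+\tau g$ is bounded and uniformly continuous, it is a uniform limit of such functions $\phi$. Thus
$$v\le R(v+\tau g).$$

Mollifying this inequality and writing $w=v*\rho_\varepsilon$, we get $w\le R(w+\tau\,g*\rho_\varepsilon)$. On the other hand, $w=R(w+\tau Lw)$ by (13). Subtracting and dividing by $\tau$,
$$R\,(Lw-g*\rho_\varepsilon)\le0.$$
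The lemma follows on letting $\tau\to0$. □
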